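# Skewed the Wrong Way: Heavy Tails Turn ASkewSGD into an Ascent Method

Claude

*Autonomous unpublished manuscript*

## Abstract

ASkewSGD trains quantized networks by confining each weight to shrinking intervals around the quantization levels and discarding the gradient steps that would worsen a violated constraint. Its convergence theorem does not say which quantized point is selected. We show that the answer depends on the tails of the gradient noise. Under power-law tails, with steps large enough to keep the quantized weights moving, their occupation measure is governed by an explicit Markov chain that moves *along* the gradient. This reversal holds for every annealing schedule. On convex losses, large batches concentrate the iterates on the stationary points of the *maximization* problem. In a linear regression with Student label noise, the majority vote of the binary iterates converges almost surely to the negative of the teacher. Under Gaussian noise, in contrast, the same algorithm finds the global minimum of any quadratic loss on a uniform grid, provided the step size exceeds an explicit threshold that does not depend on the loss.

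## 1 Introduction

Training a quantized network means solving
$$\min_{w\in\mathcal Q}\ \ell(w), \tag{1}$$
where $\ell$ is an expected loss and $\mathcal Q\subset\mathbb R^d$ is a finite grid. Leconte, Schechtman and Moulines (2023) replace $\mathcal Q$ by a product of unions of intervals, whose widths are controlled by an annealing parameter $\epsilon$. Their algorithm, ASkewSGD, handles these constraints without projections. When a weight lies outside its interval, its gradient step is "skewed" so that it can only move back towards the interval. For fixed $\epsilon$ and a finite training set, they prove convergence to the KKT points of the relaxed problem.

The relaxed feasible set has one connected component per grid point, and every component contains a KKT point. The theorem is therefore silent about (1). We ask which grid point ASkewSGD selects.

A weight can change level only through a rare, large gradient sample, and the skew decides which of these samples are accepted. Suppose that $\partial_i\ell>0$. The ordinary small steps push weight $i$ just past the left end of its interval. There every leftward step is discarded, including the large one that would carry the weight to a better level. Rightward steps are still accepted. With Gaussian noise, the gradient changes the odds of a large sample so strongly that this effect is negligible. With power-law noise, the gradient asymptotically does not change those odds, and the skew alone determines the direction of motion.

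**Contributions**

- Under power-law noise, we characterize the long-run occupation measure of the quantized weights (Theorem 2). For every annealing schedule, upward and downward jumps are accepted in the ratio $\mathbb E[G^i]_+:\mathbb E[G^i]_-$, where $G$ is the stochastic gradient. Stochastic rounding has exactly the inverse ratio.
- For convex losses, ASkewSGD then approximately solves the first-order conditions for maximizing $\ell$, with an error proportional to the noise level (Theorem 3). We give a regression problem in which it learns the opposite of the teacher (Corollary 5).
- Under Gaussian noise, we find the step-size threshold that separates freezing from global optimization of (1), for losses that are quadratic in each coordinate (Theorem 4).

**Related works**

**Quantized training.** The skewed direction comes from Muehlebach and Jordan (2022). The closest analysis to ours is that of Li et al. (2017). They study stochastic rounding as a Markov chain on the grid, and show that small steps do not concentrate it on minimizers. For the straight-through estimator, Xu et al. (2026) use a balance relation for the time that a latent weight spends in two adjacent cells. Eamaz (2026) bounds the excess loss of that estimator and constructs a run that stays at the highest loss. Our reversal holds almost surely and from every initial point. We know of no earlier selection theorem, or global optimality guarantee, for ASkewSGD.

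**Heavy tails.** Şimşekli et al. (2019) argue that gradient noise in deep learning is heavy-tailed. Such dynamics reduce to Markov chains on local minima, whose rates depend on the geometry of the basins and not on their depths (Imkeller and Pavlyukevich, 2008; Wang and Rhee, 2025). We follow this "single big jump" picture. The new ingredient is that the small steps control whether a big jump is accepted. Near a level, they resemble an oscillating random walk (Kemperman, 1974; Vysotsky, 2024). Motion against an applied force is known in physics as absolute negative mobility. Białas et al. (2026) obtain it from jump noise by a different mechanism, namely relaxation after asymmetric jumps.

**Annealing and discrete sampling.** Logarithmic cooling goes back to simulated annealing (see Hajek, 1988). The chain behind Theorem 4 is a gradient approximation of a locally balanced chain (Zanella, 2020). Zhang et al. (2022) showed that this approximation preserves the Gibbs law of a quadratic energy, and we use the same observation. Our contribution there is to prove that ASkewSGD produces this chain by itself.

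## 2 Algorithm and main results

**The algorithm.** Let $c_1<\dots<c_K$, with $K\ge2$, be the levels and $\Delta$ their smallest spacing. Put $\mathcal Q=\{c_1,\dots,c_K\}^d$ and $\mathcal B=[c_1,c_K]^d$. Write $Q(\omega)$ for the level nearest to $\omega\in\mathbb R$, with ties broken to the right. The cell of a level $c$ is $I(c)=Q^{-1}(c)$.

The relaxed constraint is $\phi(\omega)\le\epsilon$. Here $\phi(\omega)=(\omega-c_j)^2(\omega-c_{j+1})^2$ on $[c_j,c_{j+1}]$, and $\phi(\omega)=(\omega-Q(\omega))^2$ outside $[c_1,c_K]$. We call $\omega$ *free* if $\phi(\omega)<\epsilon$ and *active* otherwise. Fix $\alpha,M>0$. For active $\omega$, let
$$s=\operatorname{sign}(Q(\omega)-\omega),\qquad \rho=\alpha\,\frac{\phi(\omega)-\epsilon}{|\phi'(\omega)|},$$
with $\rho=\infty$ at midpoints between levels. Given a gradient coordinate $u$, the clipped velocity of Leconte et al. (2023) is
$$v_\epsilon(u,\omega)=\begin{cases}-u&\text{if $\omega$ is free or }-su\ge\rho\quad\text{(gradient step)},\\ s\min(\rho,M)&\text{otherwise}\quad\text{(restoring step)}.\end{cases}$$
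From a deterministic $w_1$, the iterates are
$$w_{k+1}=w_k+\gamma_kv_k,\qquad v_k^i=v_{\epsilon_k}\big(G^i(w_k,\zeta_{k+1}),w_k^i\big).$$
We study the quantized iterate $q_k=Q(w_k)$, taken coordinatewise, and its occupation measure
$$\pi_n(q)=\frac1n\sum_{k=1}^n\mathbf 1\{q_k=q\}.$$

**A1.** The samples $\zeta_k$ are i.i.d., $\mathbb E\,G(w,\zeta)=\nabla\ell(w)$, and $\|G(w,\zeta)-G(w',\zeta)\|_\infty\le L\|w-w'\|_\infty$ for all $w,w',\zeta$.

**A2.** The sequences $\gamma_k>0$ and $\epsilon_k\in(0,\Delta^4/16)$ are non-increasing and tend to $0$.

The annealing is *fast* if $\sqrt{\epsilon_k}/\gamma_k\to0$ and *slow* if $\sqrt{\epsilon_k}/\gamma_k\to\infty$. The geometric schedule of Leconte et al. is fast for all the step sizes used below.

**Proposition 1.** *Assume A1–A2. If $\limsup_k\gamma_k\|G(0,\zeta_{k+1})\|_\infty<\Delta/2$ almost surely, then $q_k$ is almost surely eventually constant.*

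This covers finite training sets, for which the fixed-$\epsilon$ version is contained in the appendix of Leconte et al. We now turn to the regimes in which the quantized weights keep moving.

**Power-law noise.**

**A3.** There are $\nu>1$ and $a_1,\dots,a_d>0$ such that $t^\nu\,\mathbb P(\pm G^i(0,\zeta)>t)\to a_i$ as $t\to\infty$, for both signs. For $q\in\mathcal Q$, the law of $G^i(q,\zeta)$ has no atom. The steps are $\gamma_k=\gamma k^{-\delta}$ with $0<\delta<1/\nu$.

**A4.** For $i\ne j$, $\mathbb P(|G^i(0,\zeta)|>t,\ |G^j(0,\zeta)|>t)=o(t^{-\nu})$.

The exponent $1/\nu$ is the threshold: if $\delta>1/\nu$, the Borel–Cantelli lemma and Proposition 1 show that $q_k$ freezes. Finite variance is allowed. If $\nu<2$, the steps with $1/2<\delta<1/\nu$ also satisfy the step-size assumption of Leconte et al.

Write $[x]_\pm=\max(\pm x,0)$, and let $q^{i,c}$ be $q$ with coordinate $i$ replaced by $c$. Define
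$$g_i^\pm(q)=\mathbb E[G^i(q,\zeta)]_\pm>0,\qquad J(c,c')=\int_{I(c')}\frac{\nu\,dy}{|y-c|^{\nu+1}}\quad(c'\ne c).$$
Note that $g_i^+-g_i^-=\partial_i\ell$. Given positive numbers $S_i(q)$, consider the irreducible Markov chain on $\mathcal Q$ with rates
$$q\to q^{i,c}\quad\text{at rate}\quad\frac{a_i\,J(q^i,c)}{S_i(q)}\times\begin{cases}g_i^+(q)&\text{if }c>q^i,\\ g_i^-(q)&\text{if }c<q^i.\end{cases}\tag{2}$$

**Theorem 2.** *Assume A1–A4. Almost surely, every limit point of $(\pi_n)$ is the stationary law of (2) for some $S$ satisfying*
$$\max(g_i^+,g_i^-)\le S_i\le g_i^++g_i^-.\tag{3}$$
*Under fast annealing, $\pi_n$ converges almost surely to the stationary law with $S_i=g_i^++g_i^-$. Under slow annealing, the same holds with $S_i=\max(g_i^+,g_i^-)$.*

The factor $a_iJ$ does not involve the loss. The remaining factor favors increasing $q^i$ exactly when $\partial_i\ell(q)>0$. It has the form of Barker's acceptance rule under fast annealing and of the Metropolis rule under slow annealing, in both cases with the wrong sign.

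For convex losses, A4 is not needed. Define
$$\operatorname{Gap}(q)=\max_{y\in\mathcal B}\langle\nabla\ell(q),y-q\rangle,\qquad \bar\sigma=\max_{q\in\mathcal Q,\ i}\mathbb E\,|G^i(q,\zeta)-\partial_i\ell(q)|.$$
The gap vanishes exactly at the KKT points of $\max_{\mathcal B}\ell$. If no partial derivative of $\ell$ vanishes on $\mathcal Q$, the grid points with zero gap are strict local maximizers of $\ell$ on $\mathcal B$.

**Theorem 3.** *Assume A1–A3 and that $\ell$ is convex. For every annealing schedule, almost surely,*
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\operatorname{Gap}(q_k)\le C\,\frac{\sum_ia_i}{\min_ia_i}\,\bar\sigma,$$
*where $C$ depends only on $\nu$ and the levels.*

Averaging $N_b$ independent samples preserves A1 and A3, and multiplies every $a_i$ by $N_b^{1-\nu}$ (Feller, 1971, Section VIII.8). It also makes $\bar\sigma\to0$ as $N_b\to\infty$, by the law of large numbers in $L^1$. Hence the long-run fraction of iterations spent outside $\{\operatorname{Gap}=0\}$ tends to zero as the batch grows. Larger batches make the ascent more accurate.

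**Gaussian noise.**

**A5.** The levels are equally spaced, and $G(w,\zeta)=\nabla\ell(w)+\sigma\zeta$ with $\sigma>0$ and $\zeta\sim\mathcal N(0,I_d)$. On $\mathcal B$, the loss is a polynomial of degree at most two in each variable. The steps are $\gamma_k=\gamma/\sqrt{\log(k+1)}$, and the annealing is fast.

**Theorem 4.** *Assume A1, A2 and A5. Put $\gamma_\star=\Delta/(\sqrt8\,\sigma)$ and $\ell_\star=\min_{\mathcal Q}\ell$. If $\gamma<\gamma_\star$, then $q_k$ is almost surely eventually constant. If $\gamma>\gamma_\star$, then for every $q\in\mathcal Q$,*
$$\frac1n\sum_{k=n}^{2n-1}\mathbb P(q_k=q)=\exp\Big(-\frac{\ell(q)-\ell_\star+o(1)}{\sigma^2\gamma_n}\Big),\tag{4}$$
*and $\pi_n(\arg\min_{\mathcal Q}\ell)\to1$ almost surely.*

No convexity is assumed, and $\gamma_\star$ does not depend on $\ell$.

The proofs are in Appendix A. We first show that $w_k$ is almost always close to the grid (Lemma 7). A weight that stays near its level has zero mean velocity, and this determines how often each direction of motion is open (Lemma 8). Combining these frequencies with the tail probabilities gives Theorems 2 and 3. For Theorem 4, we estimate the jump rates to exponential accuracy and compare them with a reversible chain.

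## 3 Examples

**One weight.** Take levels $\pm1$, $\ell(w)=\mu w$ with $\mu>0$, and $G=\mu+\xi$, where $\xi$ is a scaled Student variable with $\nu>1$ degrees of freedom. Take $\gamma_k=\gamma k^{-\delta}$ with $0<\delta<1/\nu$. Under fast or slow annealing, Theorem 2 gives
$$\pi_n(+1)\to\frac12+\frac{\mu}{2\,\mathbb E|\mu+\xi|}\quad\text{almost surely}.$$
The worse level is preferred, and its share tends to $1$ as the noise scale tends to $0$.

**Several bits.** Let $\ell(w)=\frac12\|w-w_\star\|_2^2$, where $w_\star\in\mathcal B$ has no coordinate equal to a level. The grid points with zero gap are the corners of $\mathcal B$. Under A1–A3 with large batches, all weights therefore sit at extreme levels nearly all the time. Under A5 with $\gamma>\gamma_\star$, they sit at levels nearest to $w_\star$ nearly all the time.

**Linear regression.** Take levels $\pm1$ and a teacher $w_\star\in\{\pm1\}^d$. Let $x$ be uniform on $\{\pm1\}^d$ and $y=\langle x,w_\star\rangle+\xi$, where $\xi$ is an independent Student variable with $\nu>1$ degrees of freedom. Use the usual least-squares gradient $x(\langle x,w\rangle-y)$, averaged over $N_b\ge1$ fresh samples. The excess risk is $\ell(w)=\frac12\|w-w_\star\|_2^2$. Assumption A1 and the conditions on the noise in A3 hold, although A4 fails for $d\geq2$.

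**Corollary 5.** *In this model, assume A2 with fast or slow annealing, and let $\gamma_k=\gamma k^{-\delta}$ with $0<\delta<1/\nu$. Almost surely, for every $i$,*
$$\limsup_{n\to\infty}\ \frac1n\sum_{k=1}^nq_k^i\,w_\star^i\le-\frac1{1+\bar\sigma}.$$
*In particular, $\operatorname{sign}(\sum_{k\le n}q_k)=-w_\star$ for all large $n$, which is the global maximizer of $\ell$ on $\mathcal Q$.*

## 4 Conclusion

The skew in ASkewSGD makes the direction of learning depend on the tails of the noise. Gaussian tails give global minimization, and power-law tails give ascent. No annealing schedule repairs the reversal, and larger batches sharpen it.

These results are asymptotic statements about occupation measures, and Theorem 4 gives no polynomial running time. They require unbounded noise, as in training on fresh samples. They concern the algorithm analyzed by Leconte et al., not the Adam variant used in their experiments. Exponential tails and the critical cases $\delta=1/\nu$ and $\gamma=\gamma_\star$ remain open.

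## A Proofs of Sections 2 and 3

### A.1 Preliminaries

At step $k$, the free points near a level $c$ form an interval $(c-\theta_k^-(c),\,c+\theta_k^+(c))$. The half-widths $\theta_k^\pm(c)$ are non-increasing in $k$ and of exact order $\sqrt{\epsilon_k}$. Let $\theta_k$ be the largest of them. Put
$$D_k=\|w_k-q_k\|_\infty,\qquad Z_{k+1}=M+L\max_j|c_j|+\|G(0,\zeta_{k+1})\|_\infty.$$
Since $|v_\epsilon(u,\omega)|\le\max(|u|,M)$, A1 gives $\|v_k\|_\infty\le LD_k+Z_{k+1}$. We say that coordinate $i$ *jumps* at step $k$ if $q_{k+1}^i\ne q_k^i$.

**Lemma 6.** *Let $v=v_{\epsilon_k}(u,\omega)$, $e=|\omega-Q(\omega)|$ and $\phi_0=\frac12\min(1,\Delta^2/4)$.*

*(a) If $\omega$ is active, then $sv\ge\min(\rho,M)\ge0$ and $|sv-[-su]_+|\le\rho$.*

*(b) If $\omega$ is active and $e\le\Delta/5$, then $\rho\le\alpha(e-\theta)$, where $\theta$ is the half-width on the side of $\omega$.*

*(c) If $e\ge\eta>0$ and $\epsilon_k\le\phi_0\eta^2$, then $\omega$ is active and $\rho\ge\alpha\eta/4$.*

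*(d) If coordinate $i$ jumps at step $k$, then $\gamma_k|v_k^i|\ge\Delta/2-\theta_k$.*

*Proof.* (a) For a gradient step, $sv=-su\ge\rho$. For a restoring step, $sv=\min(\rho,M)$ and $[-su]_+\in[0,\rho]$.

(b) As a function of $e$, $\phi$ equals $e^2$, or $e^2(\Delta'-e)^2$ with $\Delta'\ge\Delta$. Both are convex on $[0,\Delta/5]$, so $\phi(\omega)-\epsilon_k\le|\phi'(\omega)|(e-\theta)$.

(c) The same formulas give $\phi\ge2\phi_0e^2\ge2\epsilon_k$ and $\phi/|\phi'|\ge e/2$.

(d) A free weight is at distance at least $\Delta/2-\theta_k$ from the boundary of its cell. An active weight moves towards its level by (a), so it must cross that level and travel a further $\Delta/2$. ∎

Given $\eta>0$, call step $k$ *quiet* if $\gamma_kZ_{k+1}\le\eta/8$.

**Lemma 7.** *Let $\eta>0$, $b=\min(\alpha\eta/8,M)$ and $U_k=[D_k-3\eta/4]_+$. If $\gamma_k\max(L,\alpha)\le1/8$ and $\epsilon_k\le\phi_0\eta^2/4$, then*
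$$D_{k+1}\le\max\{D_k-b\gamma_k,\ \eta/2+\gamma_k(LD_k+Z_{k+1})\},\tag{5}$$
$$U_{k+1}\le U_k-b\gamma_k\mathbf 1\{D_k\ge\eta\}+[\gamma_kZ_{k+1}-\eta/8]_+.\tag{6}$$
*If moreover $D_k<\eta\le\Delta/5$ and the step is quiet, then $D_{k+1}<\eta$ and $q_{k+1}=q_k$.*

*Proof.* A coordinate within $\eta/2$ of its level ends within $\eta/2+\gamma_k\|v_k\|_\infty$ of it. By Lemma 6(a,c), any other coordinate moves towards its level at speed at least $b$. If it passes that level, it ends within $\gamma_k\|v_k\|_\infty$ of it. This proves (5).

The second term in (5) is at most $5\eta/8+D_k/8+[\gamma_kZ_{k+1}-\eta/8]_+$. If $D_k\ge\eta$, then $5\eta/8+D_k/8\le3D_k/4\le D_k-b\gamma_k$. If $D_k<\eta$, then $5\eta/8+D_k/8\le3\eta/4$. These two cases give (6). Finally, a quiet step from $D_k<\eta$ has $U_{k+1}\le U_k$ and length at most $\eta/4$. ∎

*Proof of Proposition 1.* Take $\eta=4\Delta$. All sufficiently late steps are quiet, so $D_k$ is bounded by (6). Hence $\limsup_k\gamma_k\|v_k\|_\infty<\Delta/2$, and Lemma 6(d) concludes. ∎

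**Time averages.** Write $x_k\equiv y_k$ if $n^{-1}\sum_{k\le n}(x_k-y_k)\to0$ almost surely. Let $\mathcal F_k$ be generated by the samples up to time $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We use two standard facts.

**(F1)** For $a\in[0,1)$, $x_k\equiv0$ if and only if $\sum_{k\le n}k^{-a}x_k=o(n^{1-a})$ almost surely. Both directions follow by summation by parts.

**(F2)** If $x_k$ is $\mathcal F_{k+1}$-measurable and $\sum_kk^{-p}\,\mathbb E|x_k|^p<\infty$ for some $p\in(1,2]$, then $x_k\equiv\mathbb E_kx_k$. This is Chow's strong law (Hall and Heyde, 1980, Theorem 2.18).

### A.2 Proofs of Theorems 2 and 3 and Corollary 5

Fix $q\in\mathcal Q$ and a coordinate $i$. Put $e_k=w_k^i-q^i$, $\theta_k^\pm=\theta_k^\pm(q^i)$ and $g^\pm=g_i^\pm(q)$. Define
$$O_k^+=\mathbf 1\{q_k=q,\ e_k<\theta_k^+\},\qquad O_k^-=\mathbf 1\{q_k=q,\ e_k>-\theta_k^-\},\qquad B_k=\mathbf 1\{D_k\le\gamma_k^{-1/2}\}.$$
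The indicators $O_k^+$ and $O_k^-$ say that upward and downward motion, respectively, is open. They satisfy
$$O_k^++O_k^-=\mathbf 1\{q_k=q\}+O_k^+O_k^-.\tag{7}$$
The factor $B_k$ removes the rare excursions during which the gradient is too large to control.

**Lemma 8.** *Assume A1–A3.*

*(i) $g^-O_k^+\equiv g^+O_k^-$.*

*(ii) Under fast annealing, $O_k^+O_k^-\equiv0$. Under slow annealing, $O_k^\pm\equiv\mathbf 1\{q_k=q\}$ whenever $\pm\partial_i\ell(q)\ge0$.*

*(iii) If $c$ is a level with $\pm(c-q^i)>0$, then $\gamma_k^{-\nu}B_k\mathbf 1\{q_k=q,\ q_{k+1}^i=c\}\equiv a_iJ(q^i,c)\,O_k^\pm$.*

*(iv) For every $f:\mathcal Q\to\mathbb R$, $\gamma_k^{-\nu}B_k\,(f(q_{k+1})-f(q_k))\equiv0$.*

*(v) Under A4, $\gamma_k^{-\nu}B_k\mathbf 1\{\text{at least two coordinates jump at step }k\}\equiv0$.*

The proof is in Section A.3. Work on the almost sure event where these statements hold for all $q,i,c,f$. Given a limit point $\pi$ of $(\pi_n)$, extract a further subsequence along which the averages of $O_k^\pm$ converge, for all $q$ and $i$, to limits $o_i^\pm(q)$.

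By (i), the pair $(o_i^+,o_i^-)$ is proportional to $(g_i^+,g_i^-)$. By (7), $\max(o_i^+,o_i^-)\le\pi(q)\le o_i^++o_i^-$. Hence
$$o_i^\pm(q)=\pi(q)\,g_i^\pm(q)/S_i(q)\tag{8}$$
for some $S$ satisfying (3). By (ii), we may take $S_i=g_i^++g_i^-$ under fast annealing and $S_i=\max(g_i^+,g_i^-)$ under slow annealing.

*Proof of Theorem 2.* By (v), we may replace $f(q_{k+1})-f(q_k)$ in (iv) by the sum of its single-coordinate increments. Then (iii) gives, for every $f$,
$$\sum_{q,i}\ \sum_{c\ne q^i}a_iJ(q^i,c)\,o_i^{\operatorname{sign}(c-q^i)}(q)\,\big(f(q^{i,c})-f(q)\big)=0.\tag{9}$$
By (8), this says that $\pi$ is stationary for (2). Under fast or slow annealing, $S$ is determined, so irreducibility leaves only one possible limit point. ∎

*Proof of Theorem 3.* Convexity gives $\ell(q_{k+1})-\ell(q_k)\ge\sum_i\partial_i\ell(q_k)(q_{k+1}^i-q_k^i)$. Put
$$m^\pm(c)=\sum_{c':\ \pm(c'-c)>0}J(c,c')\,|c'-c|.$$
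Applying (iv) to the left side and (iii) to the right side yields
$$\sum_{q,i}a_i\,\partial_i\ell(q)\,\big(o_i^+(q)m^+(q^i)-o_i^-(q)m^-(q^i)\big)\le0.$$

Let $\tau=\tau_i(q)$ be the sign of $\partial_i\ell(q)$, chosen arbitrarily if this derivative is zero. Then $g_i^\tau=|\partial_i\ell|+g_i^{-\tau}$. Also $g_i^{-\tau}\le\bar\sigma/2$, because the negative part of a centered variable has half its mean absolute value. By (3) and (8),
$$o_i^\tau(q)\ge\pi(q)/2,\qquad|\partial_i\ell(q)|\,o_i^{-\tau}(q)\le\pi(q)\,\bar\sigma/2.$$
Therefore
$$\sum_q\pi(q)\sum_ia_i|\partial_i\ell(q)|\,m^\tau(q^i)\le\bar\sigma\,\max_{c,\pm}m^\pm(c)\sum_ia_i.$$

With $c^+=c_K$ and $c^-=c_1$, we have $\operatorname{Gap}(q)=\sum_i|\partial_i\ell(q)|\,|c^\tau-q^i|$ and $m^\tau(q^i)\ge|c^\tau-q^i|\min J$. This bounds $\sum_q\pi(q)\operatorname{Gap}(q)$ as claimed, for every limit point $\pi$. ∎

*Proof of Corollary 5.* For $f(q)=q^i$, identity (9) follows from (iii) and (iv) alone. Since $J(1,-1)=J(-1,1)$, it reads
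$$\sum_{q:\ q^i=w_\star^i}o_i^{-q^i}(q)=\sum_{q:\ q^i\ne w_\star^i}o_i^{-q^i}(q).$$
If $q^i=w_\star^i$, then $\partial_i\ell(q)=0$. So $o_i^{-q^i}(q)=r_0\pi(q)$, with $r_0=1/2$ under fast annealing and $r_0=1$ under slow annealing.

Otherwise $\partial_i\ell(q)=2q^i$. With $g=g_i^{-q^i}(q)\le\bar\sigma/2$, the term $o_i^{-q^i}(q)$ equals $r_0\pi(q)\,g/(1+g)$ or $r_0\pi(q)\,g/(2+g)$, respectively. Thus
$$\pi(q^i=w_\star^i)\le\frac{\bar\sigma}{2+\bar\sigma}\,\pi(q^i\ne w_\star^i),$$
which is equivalent to $\sum_q\pi(q)\,q^iw_\star^i\le-1/(1+\bar\sigma)$. ∎

### A.3 Proof of Lemma 8

Fix $\eta\in(0,\Delta/5]$, which will tend to $0$ along a sequence. Finitely many terms do not affect time averages, so all inequalities below are for $k$ beyond a deterministic threshold. Let $H_k$ indicate that step $k$ is not quiet, and let $X_k=\mathbf 1\{q_k=q,\ D_k<\eta\}$. By A3, $Z_{k+1}$ has a finite moment of some order $p\in(1,2]$.

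**Claim 1.** *$Z_{k+1}H_k\equiv0$, $H_k\equiv0$ and $\mathbf 1\{D_k\ge\eta\}\equiv0$.*

For every $t$, eventually $Z_{k+1}H_k\le Z_{k+1}\mathbf 1\{Z_{k+1}>t\}$. The law of large numbers gives the first statement, and the second follows from $Z_{k+1}\ge M$. Summing (6) and using (F1) twice gives the third.

**Claim 2.** *Let $h_k:\mathbb R\to\mathbb R$ be 1-Lipschitz, with $h_k(0)=0$ and $\sum_k\|h_{k+1}-h_k\|_\infty<\infty$. Then $\gamma_k^{-1}X_k\,(h_k(e_{k+1})-h_k(e_k))\equiv0$.*

Split $\{k\le n:X_k=1\}$ into maximal runs of consecutive indices. Over a run ending at $j$, the increments $h_k(e_{k+1})-h_k(e_k)$ telescope, up to the summable changes in $h_k$. The telescoped sum has absolute value at most
$$2\eta+\gamma_j(L\eta+Z_{j+1})\le3\eta+\gamma_jZ_{j+1}H_j.$$
If $j<n$, Lemma 7 shows that step $j$ is not quiet, so $3\eta\le24\gamma_jZ_{j+1}H_j$. The total over all runs is therefore at most
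$$O(1)+25\sum_{k\le n}\gamma_kZ_{k+1}H_k=o(n^{1-\delta}).$$
Now apply (F1).

**Claim 3.** *Statement (i) holds.*

When $X_k=1$, Lemma 6(a,b) and A1 show that $v_k^i$ is within $(\alpha+L)\eta$ of
$$O_k^+\,[G^i(q,\zeta_{k+1})]_--O_k^-\,[G^i(q,\zeta_{k+1})]_+.$$
Hence, when $X_k=1$,
$$\big|\mathbb E_kv_k^i-(g^-O_k^+-g^+O_k^-)\big|\le(\alpha+L)\eta.\tag{10}$$
Claim 2 with $h_k(x)=x$ gives $X_kv_k^i\equiv0$, and then (F2) gives $X_k\mathbb E_kv_k^i\equiv0$. Use (10) and Claim 1, and let $\eta\to0$.

**Claim 4.** *Statement (ii) holds.*

Consider fast annealing. Suppose that $O_{k+1}^+O_{k+1}^-=1$, that $D_k<\eta$, and that step $k$ is quiet. Then $X_k=1$ by Lemma 7. By Lemma 6(b), a restoring step leaves the weight active, and it remains active when $\epsilon_k$ decreases. So coordinate $i$ made a gradient step, and
$$|G^i(q,\zeta_{k+1})-e_k/\gamma_k|\le L\eta+\theta_k/\gamma_k\le(L+1)\eta.$$
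The conditional probability of this event is at most $\sup_x\mathbb P(|G^i(q,\zeta)-x|\le(L+1)\eta)$. This tends to $0$ with $\eta$ because the law has no atom. Claim 1 and (F2) conclude.

Now consider slow annealing with $\partial_i\ell(q)\ge0$, the other sign being symmetric. Take
$$h_k(x)=\int_0^x\min(1,[y]_+/\theta_k^+)\,dy.$$
Then $\|h_{k+1}-h_k\|_\infty\le\theta_k^+-\theta_{k+1}^+$, so Claim 2 applies. Moreover,
$$\big|\gamma_k^{-1}(h_k(e_{k+1})-h_k(e_k))-h_k'(e_k)v_k^i\big|\le|v_k^i|\min(1,\gamma_k|v_k^i|/\theta_k^+).$$
When $X_k=1$ we have $|v_k^i|\le L\eta+Z_{k+1}$, and $\gamma_k/\theta_k^+\to0$. By the law of large numbers and dominated convergence, $X_k$ times the right side has time average zero. With (F2), we obtain $X_kh_k'(e_k)\,\mathbb E_kv_k^i\equiv0$.

Suppose that $X_k=1$ and $h_k'(e_k)>0$. Then $O_k^-=1$. If $O_k^+=1$, the main term in (10) is $-\partial_i\ell(q)\le0$. If $O_k^+=0$, it is $-g^+$ and $h_k'(e_k)=1$. In all cases,
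$$g^+X_k(1-O_k^+)\le(\alpha+L)\eta-X_kh_k'(e_k)\,\mathbb E_kv_k^i.$$
Average, use Claim 1, and let $\eta\to0$.

**Claim 5.** *Statements (iii) and (v) hold.*

When $B_k=1$, we have $\gamma_kLD_k\le L\gamma_k^{1/2}$. By Lemma 6(d), a jump of coordinate $j$ then requires $|G^j(0,\zeta_{k+1})|\ge\Delta/(4\gamma_k)$. So the left sides of (iii) and (v) have bounded conditional means, and second moments of order at most $k^{\delta\nu}$. Since $\delta\nu<1$, (F2) with $p=2$ allows us to replace them by their conditional means. Under A4, the conditional mean in (v) tends to zero, which proves (v).

For (iii), Claim 1 allows us to restrict attention to $X_k=1$. If $O_k^\pm=0$, the jump to $c$ is impossible by Lemma 6(a). If $O_k^\pm=1$, it occurs exactly when
$$w_k^i-\gamma_kG^i(w_k,\zeta_{k+1})\in I(c).$$
Indeed, a restoring step is too short to jump, and a gradient this large in an open direction is accepted because $\rho\le\alpha\eta$. The point displayed is within $2\eta$ of $q^i-\gamma_kG^i(0,\zeta_{k+1})$. By A3, the conditional probability of the jump is therefore $\gamma_k^\nu\,(a_iJ(q^i,c)+O(\eta))$, with a constant independent of $\eta$. Let $\eta\to0$.

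**Claim 6.** *Statement (iv) holds.*

Telescoping over the runs on which $B_k=1$ gives
$$\Big|\sum_{k\le n}B_k(f(q_{k+1})-f(q_k))\Big|\le2\|f\|_\infty\Big(1+\sum_{k\le n}B_k(1-B_{k+1})\Big).$$
If $B_k=1$ and $B_{k+1}=0$, then $D_{k+1}>\gamma_k^{-1/2}\ge D_k$. Inequality (5) then forces $Z_{k+1}\ge\gamma_k^{-3/2}/2$, an event of conditional probability $O(\gamma_k^{3\nu/2})$. By (F2), $\gamma_k^{-\nu}B_k(1-B_{k+1})\equiv0$. By (F1), the right side above is $o(n^{1-\delta\nu})$, and a second use of (F1) gives (iv). ∎

### A.4 Proof of Theorem 4

Almost surely, $\limsup_k\gamma_k\|G(0,\zeta_{k+1})\|_\infty=\sqrt2\,\sigma\gamma$. The case $\gamma<\gamma_\star$ therefore follows from Proposition 1.

Assume $\gamma>\gamma_\star$, and put $\chi=(\gamma_\star/\gamma)^2<1$. We work on the window $W=\{n,\dots,2n-1\}$, with
$$\beta=\frac1{\sigma^2\gamma_n},\qquad\lambda=\exp\Big(-\frac{\Delta^2}{8\sigma^2\gamma_n^2}\Big)=(n+1)^{-\chi}.$$
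Replacing $n$ by any $k\in W$ changes $\beta$ by $o(1)$ and $\lambda$ by a bounded factor. Also $\beta\asymp\sqrt{\log n}$, so $e^{C\beta}=n^{o(1)}$ for every constant $C$.

Fix $\eta\in(0,\Delta/5]$. Call a quantity *negligible* if it is $O(\lambda n^{1-\kappa})$ for some $\kappa>0$, which may depend on $\eta$. Since $\chi<1$, every quantity of size $n^{o(1)}$ is negligible. Below, $O(\eta\beta)$ hides a constant independent of $\eta$, for $n$ large enough. Two grid points are *adjacent* if they differ by one level in one coordinate. Define
$$t(q)=\sum_{k\in W}\mathbb P(q_k=q,\ D_k<\eta),\qquad F(q,q')=\sum_{k\in W}\mathbb P(q_k=q,\ q_{k+1}=q').$$

**Claim 7.** *We have $\sum_qt(q)=n-O(n^{1-\kappa})$ for some $\kappa>0$. The expected number of jumps in $W$ that start from $D_k\ge\eta$, or that lead to a non-adjacent point, is negligible.*

For every $\eta'>0$, Gaussian tails give $\mathbb E[\gamma_kZ_{k+1}-\eta'/8]_+=O(k^{-\kappa'})$ with $\kappa'>0$. We can take $\kappa'>1$ if $\eta'$ is a large enough constant. Take expectations in (6), once with $\eta$ and once with this large $\eta'$, and sum. This gives
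$$\sum_{k\in W}\mathbb P(D_k\ge\eta)=O(n^{1-\kappa}),\qquad\sum_{k\in W}\mathbb P(D_k\ge\eta')=O(\beta).$$
The second quantity is negligible.

When $D_k<\eta'$, Lemma 6(d) and $\theta_k=o(\gamma_k)$ show that a jump of coordinate $i$ requires $\sigma|\zeta_{k+1}^i|\ge\Delta/(2\gamma_k)-C$. This has conditional probability at most $\lambda e^{C'\beta}$. A jump to a non-adjacent point requires two such coordinates, or one with $\sigma|\zeta^i_{k+1}|\ge3\Delta/(2\gamma_k)-C$. Its conditional probability is at most $\lambda^2e^{C'\beta}$. Summing over $W$ proves the claim.

**Claim 8.** *For adjacent $q,q'$, put $r(q,q')=\exp(-\frac\beta2\langle\nabla\ell(q),q'-q\rangle)$. There are numbers $\tilde r(q,q')=r(q,q')e^{O(\eta\beta)}$ such that $F(q,q')-\lambda\,\tilde r(q,q')\,t(q)$ is negligible.*

We treat $q'=q^{i,\,q^i+\Delta}$, the downward case being symmetric. We use $e_k$ and $X_k$ as in Sections A.2 and A.3.

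*Upper bound.* When $X_k=1$, the jump requires $e_k<\theta_k^+$ and a gradient step. It therefore requires
$$-\sigma\zeta_{k+1}^i\ge\frac\Delta{2\gamma_k}+\partial_i\ell(q)-L\eta-o(1).$$
Expanding the square in the Gaussian tail bounds the probability of this event by $\lambda\,r(q,q')e^{O(\eta\beta)}$. Claim 7 handles the steps with $D_k\ge\eta$.

*Lower bound.* Put $\eta_n=\gamma_n^{3/4}$ and $T=\lceil\gamma_n^{-2}\rceil$. Suppose that $X_k=1$ and $n\le k\le2n-T-2$. We construct a jump to $q'$ in three stages. In the last two stages, we also require the noise in every coordinate other than $i$ to have absolute value at most $1$, which costs a constant factor.

1. With probability at least $1-CT\exp(-\gamma_n^{-1/2}/C)\ge1/2$, the next $T$ steps are quiet for the parameter $\eta_n$. Lemma 7 applies to both $\eta$ and $\eta_n$, since $\epsilon_k=o(\gamma_n^2)$. There is then no jump. Since $\eta_n\gamma_nT\to\infty$, (6) gives $D_{k+T}<\eta_n$.

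2. Put $j=k+T$. If $e_j\in(-\gamma_n^2,0]$, skip this stage. Otherwise require
$$e_j-\gamma_jG^i(w_j,\zeta_{j+1})\in(-\gamma_n^2/2,0].$$
This is a move towards the level of length at least $|e_j|/2\ge\gamma_j\rho$, so it is accepted. It confines $\zeta_{j+1}^i$ to an interval of length of order $\gamma_n$, at distance $O(\gamma_n^{-1/4})$ from the origin. Its probability is at least $e^{-o(\beta)}$.

3. At the resulting time $j'\in\{j,j+1\}$, we have $e_{j'}\in(-\gamma_n^2,0]$ and $D_{j'}=O(\eta_n)$. Upward motion is open. Require
$$-G^i(w_{j'},\zeta_{j'+1})\in\frac{\Delta}{2\gamma_{j'}}+[2\gamma_n,3\gamma_n].$$
The iterate then jumps to $q'$. This stage has probability at least
$$\frac{\gamma_n}C\exp\Big(-\frac{(\Delta/(2\gamma_{j'})+\partial_i\ell(q)+o(1))^2}{2\sigma^2}\Big)=\lambda\,r(q,q')\,e^{-o(\beta)}.$$

Sum over $k$. Each jump is counted at most $T+2=e^{o(\beta)}$ times, so
$$F(q,q')\ge\lambda\,r(q,q')\,e^{-o(\beta)}\,(t(q)-T-1).$$
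Together with the upper bound, this proves the claim.

*End of the proof.* The numbers of entrances to $q$ and exits from $q$ during $W$ differ by at most one. Let $\tilde{\mathcal L}$ be the generator with rates $\tilde r$, let $\tilde\pi$ be its stationary law, and put $p=t/n$. Claims 7 and 8 give, for some $\kappa>0$,
$$\|p\tilde{\mathcal L}\|_1=O(n^{-\kappa}),\qquad\sum_qp(q)=1-O(n^{-\kappa}).$$
All rates between adjacent points lie in $[e^{-C\beta},e^{C\beta}]$, so all expected hitting times are $e^{O(\beta)}$. The Poisson equation $\tilde{\mathcal L}h=\mathbf 1_q-\tilde\pi(q)$ therefore has a solution with $\|h\|_\infty=e^{O(\beta)}$. Integrating it against $p$ gives
$$|p(q)-\tilde\pi(q)|\le n^{-\kappa+o(1)}.\tag{11}$$

By A5, the trapezoid rule is exact along the edges of the grid:
$$\tfrac12\langle\nabla\ell(q)+\nabla\ell(q'),q'-q\rangle=\ell(q')-\ell(q).$$
So the rates $r$ are reversible with respect to $e^{-\beta\ell}$. By the Markov chain tree theorem, the stationary mass of $q$ is proportional to the sum, over spanning trees directed towards $q$, of the products of their $|\mathcal Q|-1$ rates (Freidlin and Wentzell, 1998, Chapter 6, Lemma 3.1). Comparing $\tilde r$ with $r$ in this formula gives
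$$\tilde\pi(q)=\exp\big(-\beta(\ell(q)-\ell_\star)+O(\eta\beta)\big).$$
The error in (11) is smaller than $e^{-C\beta}$ for every $C$, and so is $n^{-1}\sum_{k\in W}\mathbb P(D_k\ge\eta)$. Letting $n\to\infty$ and then $\eta\to0$ proves (4).

Finally, take $n=2^j$. By (4), the expected fraction of the window spent outside $\arg\min_{\mathcal Q}\ell$ is at most $e^{-\sqrt j/C}$ for large $j$. This is summable in $j$, so these fractions tend to zero almost surely. Hence $\pi_n(\arg\min_{\mathcal Q}\ell)\to1$ almost surely. ∎
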